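# Graph-based Semi-supervised Learning: The Minimax Error of Pointwise Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Graph-based Pointwise Smoothness (PGP), due to Fang, Chang and Lauw, defines a class distribution on a graph and estimates it from samples. Its error bound is informative only when the unlabeled sample covers the data space and each labeled point is labeled many times. We remove both requirements. After balancing the sampled affinities, the expected error on unlabeled points is $O\big(D/(\gamma\sqrt{\alpha n})+\sqrt{D/m_*}\big)$, with an absolute constant. Here $n$ counts unlabeled samples, $m_*$ is an effective total number of labels, and $\alpha$ is the damping parameter. The graph enters the bound through its locality $D$ and its distance $\gamma$ from bipartiteness, and not through its size. For $\gamma$ bounded below and $\alpha\le1/2$, we prove a matching lower bound in $D,\alpha,n,m_*$ jointly. We also correct the label term of the original bound.

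## 1. Introduction

In graph-based semi-supervised learning, a finite data space $\mathcal X$ carries an affinity matrix $W$. For each class $y$, PGP (Fang et al., 2014) models $p(X\mid Y=y)$ by the solution $\pi$ of a system of constraints on this graph. The learner sees only part of the graph, through $n$ unlabeled samples and a set $L$ of labeled points. Each $l\in L$ has $m_l$ labels, equal to $y$ with probability $\eta_l$.

Let $\hat\pi$ solve the constraints on the observed subgraph. The main guarantee of Fang et al. (their Proposition 4) states that, for any constant $\epsilon\in(0,1)$,

$$\mathbb E\|\hat\pi-\pi\|_1\le O\big((1-\lambda_1)^n\big)+O\big(\exp(-2\epsilon^2\lambda_2m_{\min})\big).\tag{1}$$

Here $\lambda_1=\min_xp(x)$, while $\lambda_2$ and $m_{\min}$ are the minima of $\eta_l^2$ and $m_l$ over the $l$ with $\eta_l>0$. Each term raises a question.

**Data: Must the sample cover the space? (Q1)** The first term is small only if $n\gtrsim1/\lambda_1\ge|\mathcal X|$. The estimator is itself limited in this way, since it puts no mass on unobserved points. In applications, most possible points are never observed.

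**Labels: Must every point be labeled repeatedly? (Q2)** The second term does not improve when new points are labeled once each. It is also incorrect as printed. Take two labeled points joined by an edge, with $\eta_1=\eta_2=1/2$ and $m$ labels each. If $\hat\eta_1,\hat\eta_2$ are the label frequencies, the error is at least $|\hat\eta_1-\hat\eta_2|/2$. Its mean is $\Omega(m^{-1/2})$ by the central limit theorem, whereas Eq. 1 with $n=m$ is exponentially small.

**Our proposal.** In PGP, points are sampled in proportion to their degrees, which are unknown. We recover the degrees by balancing the sampled affinity matrix, and use them to reweight the constraints. The solution then extends to unobserved points.

**Our contributions.**

- We bound the error independently of $|\mathcal X|$ and $\lambda_1$. On unlabeled points, one label per labeled point suffices.
- We prove matching minimax lower bounds, with no logarithmic gap.
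- We give a corrected form of Eq. 1 with explicit constants, and a switching rule that retains it for large $n$.

All proofs are in the supplementary material below. Throughout, $C,c>0$ denote absolute constants that may change between occurrences.

## 2. Estimation Framework

We recall the PGP model and introduce the quantities that replace $\lambda_1$ (Sect. 2.1) and $\lambda_2m_{\min}$ (Sect. 2.2).

### 2.1. Data Model (Q1)

**Graph.** Let $W$ be symmetric and nonnegative, with loops allowed and degrees $Z_x=\sum_zW(x,z)>0$. Put
$$\mathrm{vol}=\sum_xZ_x,\qquad p_x=Z_x/\mathrm{vol},\qquad Q_{xz}=W(x,z)/Z_x.$$
The unlabeled sample $U=(X_1,\dots,X_n)$ is i.i.d. from $p$.

**Closeness.** In PGP, a pair of close points has law $W/\mathrm{vol}$. Its density relative to an independent pair is the symmetric kernel $k(x,z)=Q_{xz}/p_z$, which satisfies $\sum_zp_zk(x,z)=1$.

DEFINITION 1 (GRAPH PARAMETERS): The *locality* of the graph is $D=\max_{x,z}k(x,z)$. Its *bipartiteness gap* is $\gamma=\min\{1,\,1+\lambda_{\min}(Q)\}$. ■

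Always $1\le D\le1/\lambda_1$, and $D$ can stay bounded as the space grows. For example, if $W\le1$ and all degrees lie between $a|\mathcal X|$ and $Ra|\mathcal X|$, then $D\le R/a$.

The gap $\gamma$ does not restrict cluster structure or mixing time. It equals 1 if $W$ is positive semidefinite. For the Euclidean Gaussian affinity with zero diagonal used by Fang et al., $W+I$ is positive semidefinite, so $\gamma\ge1-1/\min_xZ_x$.

### 2.2. Label Model (Q2)

We condition on $L$ and the counts $m_l\ge1$. The labels are independent of each other and of $U$, and $\eta\ne0$. Write $\mathcal O=\mathcal X\setminus L$ and $\|v\|_{\mathcal O}=\sum_{x\in\mathcal O}|v_x|$.

**Target.** Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The PGP solution is the probability vector satisfying

$$\pi_l\propto\eta_lZ_l\quad(l\in L),\qquad \pi_x=\beta\sum_z\pi_zQ_{zx}\quad(x\in\mathcal O).\tag{2}$$

Let $I_{\mathcal O}$ be the coordinate projection onto $\mathcal O$, and let $\rho_l=\sum_{t\ge0}\delta_l(\beta QI_{\mathcal O})^t$. Then $\pi\propto\sum_l\eta_lp_l\rho_l$. The weight of $l$ in this mixture is $\eta_la_l$, where $a_l=p_l\|\rho_l\|_1$.

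DEFINITION 2 (LABEL COUNTS): The *minimum* and *effective* label counts are
$$\kappa=\min_{l:\eta_l>0}m_l\eta_l,\qquad m_*=\frac{(\sum_la_l\eta_l)^2}{\sum_la_l^2\eta_l(1-\eta_l)/m_l}\in(0,\infty].\quad ■$$

We have $m_*\ge\kappa\ge\sqrt{\lambda_2}\,m_{\min}$. Unlike $\kappa$, the count $m_*$ pools labels across points. Suppose each point of $L$ is labeled once, their degrees are within a factor $R$, and $p(L)\le\alpha/D$. Since $1/(\alpha+Dp(L))\le\|\rho_l\|_1\le1/\alpha$, we get $m_*\ge\sum_l\eta_l/(2R)$.

## 3. Balanced Constraint-based Learning

We rewrite Eq. 2 as averages over the sample, show that the new constraints can be solved, and define the estimators.

### 3.1. Sample Constraints

**Degrees.** The function $u(x)=\sqrt{\mathrm{vol}}/Z_x$ satisfies $u(x)\,\mathbb E[W(x,X)u(X)]=1$ for $X\sim p$. We therefore seek $u_1,\dots,u_n>0$ with

$$u_i\cdot\frac1n\sum_jW(X_i,X_j)u_j=1\qquad(1\le i\le n).\tag{3}$$

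**Labeled points.** We estimate $Z_l/\sqrt{\mathrm{vol}}$ by $\hat z_l=\frac1n\sum_jW(l,X_j)u_j$.

**Unlabeled points.** Turning the sum in Eq. 2 into an expectation introduces the weight $1/(p_zZ_z)=u(z)^2$. Accordingly, set $F=0$ on $L$ and require

$$F(x)=\beta\Big[\sum_{l\in L}\hat\eta_lW(l,x)+\frac1n\sum_ju_j^2F(X_j)W(X_j,x)\Big]\qquad(x\in\mathcal O).\tag{4}$$

### 3.2. Solving the Constraints

PROPOSITION 1 (BALANCING): Let $\gamma>0$ and $n\ge D^2$. There is an event $G$, determined by $U$, with $\Pr(G^c)\le CD^2/(\gamma^2n)$, on which Eq. 3 has a unique positive solution. On $G$, the ratios $b_i=u_iZ_{X_i}/\sqrt{\mathrm{vol}}$ lie in $[1/2,2]$. Moreover,
$$\mathbb E\Big[1_G\,\frac1n\sum_i(b_i-1)^2\Big]\le\frac{CD}{\gamma^2n}.\quad ■$$

Given $u$, the matrix $B_{ij}=u_iW(X_i,X_j)u_j/n$ is symmetric and stochastic. Hence Eq. 4 is a contraction with factor $\beta$ in the $n$ unknowns $u_jF(X_j)$. Its unique solution determines $F$ at every query point.

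### 3.3. Solution Estimation

We consider three estimators. Each returns the uniform distribution on $L$ if its definition fails, for example if $\hat\eta=0$.

- The **plug-in** estimator of Fang et al. solves Eq. 2 with $\hat\eta$ on the subgraph induced by the observed points. Isolated points get no mass.
- The **balanced** estimator sets $\hat\pi_l=\hat\eta_l\hat z_l/S$ on $L$, where $S=\sum_l\hat\eta_l\hat z_l+\frac1n\sum_ju_jF(X_j)$. It spreads the remaining mass over $\mathcal O$ in proportion to $F$.
- The **switched** estimator is the plug-in estimator if at most $\sqrt{\alpha n}$ points occur exactly once in $U$. Otherwise it is the balanced estimator.

None needs to know $D$, $\gamma$ or $\lambda_1$. Apart from one normalizing constant, the estimate at $x$ uses only affinities among $x$ and the observed points.

### 3.4. Discussion: Comparison to Existing Results

First, convergence on sampled graphs is known for spectral clustering (von Luxburg et al., 2008), graphon PageRank (Avella-Medina et al., 2017), geometric PageRank (Yuan et al., 2020) and Laplacian learning (Calder et al., 2023). Li and Lunde (2026) study fluctuations of graphon resolvents. The finite-sample rates in this literature use regularity of the kernel or density, and do not address sampling in proportion to unknown degrees. We assume no geometry or continuity, and know of no earlier minimax rate for the present problem.

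Second, classical reweighting (Hansen & Hurwitz, 1943) needs the degrees as input. Eq. 3 instead finds them by the scaling of Sinkhorn (1964). Its statistical behavior has been studied for positive matrices (Landa, 2020), diffusion maps (Wormell & Reich, 2020) and entropic transport (Rigollet & Stromme, 2022; Stromme, 2023; Belomestny, 2026). Our proof of Proposition 1 follows the strong convexity approach of Rigollet and Stromme. It takes its curvature from $\gamma$, so $W$ may have zeros. It also extends sample eigenvectors to the population, as von Luxburg et al. do.

Finally, the switching rule rests on the missing mass estimate of Good (1953), and the lower bounds use Assouad's method (see Tsybakov, 2009).

## 4. Theoretical Analysis

**Error in $\hat\pi$.** Our main result replaces Eq. 1.

PROPOSITION 2 (ERROR): For every instance, each of the three estimators satisfies

$$\mathbb E\|\hat\pi-\pi\|_1\le\Delta+\frac2{\sqrt\kappa},\qquad \mathbb E\|\hat\pi-\pi\|_{\mathcal O}\le\Delta+2\sqrt{\frac D{m_*}},\tag{5}$$

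with the following data term.

(a) For the plug-in estimator, $\Delta=8(1-\lambda_1)^n/\alpha$.

(b) For the balanced estimator, $\Delta=CD/(\gamma\sqrt{\alpha n})$, read as $\infty$ if $\gamma=0$.

(c) For the switched estimator, the value in (b) applies for all $n$. The value in (a) also applies once $n\ge|\mathcal X|^2/\alpha$. ■

This answers both questions. Error $\epsilon$ on unlabeled points is reached with $O(D^2/(\alpha\gamma^2\epsilon^2))$ unlabeled samples and $O(D/\epsilon^2)$ effective labels, however large $\mathcal X$ is. The plug-in estimator has no such guarantee. With $W\equiv1$ and one noiseless labeled point, $D=\gamma=1$, yet its error is at least $\beta(1-(n+1)/|\mathcal X|)$.

A standard Markov chain perturbation argument would cost $1/\alpha$ in (b). We obtain $1/\sqrt\alpha$ because the sampling noise at a point scales with the local variation of the solution, which the constraints themselves keep small.

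**Optimality of $\hat\pi$.** A learner that knew the whole graph would need no unlabeled sample, so a lower bound must specify what is observed.

DEFINITION 3 (INDUCTIVE ESTIMATOR): An estimator is *inductive* if it scores each point $x$ using only the labels, a shared random seed, and the affinities and coincidences among $L$, $U$ and $x$. Its output is proportional to the scores on $L$, and proportional to the scores on $\mathcal O$. The two nonnegative factors may depend on the entire instance. ■

All three estimators above are inductive.

PROPOSITION 3 (OPTIMALITY): Let $\alpha\le1/2$, $D_0\ge8$, $n,m\ge1$ and $\gamma_0\in[0,1/2]$. For every inductive estimator, there are instances of each of the following kinds.

(a) $D\le D_0$, $\gamma=1$, $\kappa\ge m$, and
$$\mathbb E\|\hat\pi-\pi\|_1\ge c\min\{1,\ D_0/\sqrt{\alpha n}+1/\sqrt m\}.$$

(b) $D\le D_0$, $\gamma=1$, $m_*\ge m$, and
$$\mathbb E\|\hat\pi-\pi\|_{\mathcal O}\ge c\min\{1,\ D_0/\sqrt{\alpha n}+\sqrt{D_0/m}\}.$$

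(c) $D\le8$, $\gamma\ge\gamma_0$, the labels are noiseless, and
$$\mathbb E\|\hat\pi-\pi\|_1\ge c\alpha\min\{1,\ 1/(\gamma_0\sqrt n)\}.\quad ■$$

Thus both bounds of Proposition 2(b) are minimax optimal when $\gamma$ is bounded below. By (c), the factor $1/\gamma$ in the first bound is optimal for constant $D$ and $\alpha$. Taking $\gamma_0=0$ shows that the condition $\gamma>0$ cannot be dropped from it.

With one labeled point, $\pi$ is a personalized PageRank vector. The instances giving the term $D_0/\sqrt{\alpha n}$ have this form. Hence we also obtain the minimax rate for personalized PageRank under degree-proportional vertex sampling.

## 5. Conclusion

For $\gamma$ bounded below and $\alpha\le1/2$, the minimax error of estimating the PGP solution on unlabeled points has order $\min\{1,D/\sqrt{\alpha n}+\sqrt{D/m_*}\}$. Balancing attains it without covering the data space or repeating labels. We have not determined the joint rate when $\gamma\to0$ while $D$ or $1/\alpha$ grows.

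## References

Avella-Medina, M., Parise, F., Schaub, M. T., and Segarra, S. Centrality measures for graphons: Accounting for uncertainty in networks. arXiv:1707.09350, 2017.

Belomestny, D. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.

Calder, J., Slepčev, D., and Thorpe, M. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. *Res. Math. Sci.*, 10, 2023.

Fang, Y., Chang, K. C.-C., and Lauw, H. W. Graph-based semi-supervised learning: Realizing pointwise smoothness probabilistically. In *ICML*, pp. 406–414, 2014.

Good, I. J. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

Hansen, M. H. and Hurwitz, W. N. On the theory of sampling from finite populations. *Ann. Math. Statist.*, 14, 1943.

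Landa, B. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393, 2020.

Li, W. and Lunde, R. Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630, 2026.

Rigollet, P. and Stromme, A. J. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.

Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35, 1964.

Stromme, A. J. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 36, 2008.

Wormell, C. L. and Reich, S. Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation. arXiv:2006.02037, 2020.

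Yuan, A., Calder, J., and Osting, B. A continuum limit for the PageRank algorithm. arXiv:2001.08973, 2020.

---

# Supplementary Material

## A. Preliminaries

For $v\in\mathbb R^n$, write $\langle v\rangle=\frac1n\sum_iv_i$ and $\|v\|^2=\langle v^2\rangle$. Products of vectors are entrywise. Put
$$k_{ij}=k(X_i,X_j),\qquad A_{ij}=k_{ij}/n,\qquad r=A\mathbf 1,\qquad (Jv)(x)=\frac1n\sum_jk(x,X_j)v_j.$$
We often use $\sum_zp_zk(x,z)^2\le D$. In this notation, Eq. 3 reads $b_i(Ab)_i=1$, and $B_{ij}=b_iA_{ij}b_j$.

LEMMA 1 (MOMENTS): Let $Y_j$ be finitely many i.i.d. variables with $|Y_j|\le M$, where $M>0$. Put $T=\sum_j(Y_j-\mathbb EY_j)$, $V=\sum_jY_j^2$ and $v=\mathbb EV$. Then
$$\mathbb ET^2\le v,\qquad \mathbb ET^4\le3v^2+4M^2v,\qquad \mathbb E\frac{T^2}{V+M^2}\le30.$$

*Proof.* The first two bounds follow by expanding the powers. The first gives the third if $v\le M^2$.

Suppose $v>M^2$, so that $\mathbb ET^4\le7v^2$. The second bound applied to $Y_j^2$ gives $\mathbb E(V-v)^4\le7M^4v^2$. Hence $\Pr(V<v/2)\le112M^4/v^2$. Splitting on this event and using Cauchy–Schwarz,
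$$\mathbb E\frac{T^2}{V+M^2}\le2+M^{-2}\sqrt{7v^2\cdot112M^4/v^2}=30.\quad ■$$

## B. Proof of Proposition 1

**Step 1: The event $G$.** Given $X_i$, we have $n(r_i-1)=\sum_{j\ne i}(k_{ij}-1)+(k_{ii}-1)$. Lemma 1 with $M=D$ and $v\le nD$ gives

$$\mathbb E(r_i-1)^2\le2D/n,\qquad \mathbb E(r_i-1)^4\le CD^2/n^2.\tag{6}$$

Define
$$H(x,z)=\frac1n\sum_jk(x,X_j)k(X_j,z)-\sum_wp_wk(x,w)k(w,z),$$
$$h^2=\frac1n\sum_j\sum_xp_xH(x,X_j)^2+\frac1{n^2}\sum_{i,j}H(X_i,X_j)^2.$$
For fresh independent $X,X'\sim p$, computing the variance gives $\mathbb EH(X,X')^2\le D^2/n$ and $\mathbb EH(X,X)^2\le D^4/n$.

When an argument of $H$ is a sample point, replace the summand with that index by one using a fresh draw. At most two replacements are needed, and together they change $H$ by at most $2D^2/n$. The pairs $i=j$ form a fraction $1/n$ of all pairs. Therefore $\mathbb Eh^2\le C(D^2/n+D^4/n^2)\le CD^2/n$.

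Let $G$ be the event that
$$\max_i|r_i-1|\le\tfrac1{10},\qquad h\le\tfrac\gamma{10},\qquad \sqrt D\,\|r-1\|\le\tfrac{\gamma}{2000}.$$
Markov's inequality gives $\Pr(G^c)\le CD^2/(\gamma^2n)$, using fourth moments and a union bound for the first condition. We now work on $G$. By Cauchy–Schwarz,

$$|(Av)_i|\le\sqrt{Dr_i}\,\|v\|.\tag{7}$$

**Step 2: The sample inherits the gap.** View $J$ as a map from $(\mathbb R^n,\|\cdot\|)$ to $L^2(p)$. The operators $JA-QJ$ and $A^2-J^*J$ have kernels $H(x,X_j)$ and $H(X_i,X_j)$. Both therefore have norm at most $h$.

Suppose $Av=\lambda v$, $\|v\|=1$ and $\lambda\le-1/2$. Then
$$\|Jv\|^2_{L^2(p)}\ge\tfrac14-h\ge\tfrac19,\qquad \|(Q-\lambda)Jv\|_{L^2(p)}\le h.$$
Since $Q$ is self-adjoint on $L^2(p)$, it has an eigenvalue within $3h$ of $\lambda$. It follows that every eigenvalue of $A$ is at least $-1+\gamma/2$.

Consider the quadratic form
$$\Lambda(v)=\frac1{2n}\sum_{i,j}A_{ij}(v_i+v_j)^2=\langle rv^2\rangle+\langle v\,Av\rangle.$$
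Let $v$ minimize $\Lambda(v)/\langle rv^2\rangle$, with $\|v\|=1$, and call the minimum $1+\lambda$. Then $Av=\lambda rv$. If $\lambda\le-1/2$, Eq. 7 gives $\max_i|v_i|\le3\sqrt D$, so
$$\Lambda(v)=1+\langle v\,Av\rangle+\langle(r-1)v^2\rangle\ge\gamma/2-3\sqrt D\|r-1\|\ge\gamma/4.$$
Thus $1+\lambda\ge\gamma/5$, which also holds if $\lambda>-1/2$. Consequently $\Lambda(v)\ge\gamma\|v\|^2/6$ for all $v$.

**Step 3: The solution.** Let
$$\Phi(\phi)=\frac1{2n}\sum_{i,j}A_{ij}e^{\phi_i+\phi_j}-\langle\phi\rangle.$$
This function is strictly convex because $\Lambda$ is positive definite. With $b=e^\phi$, we have $n\,\partial_i\Phi=b_i(Ab)_i-1$. Hence Eq. 3 has at most one positive solution.

Let $\phi$ minimize $\Phi$ on the cube $|\phi_i|\le\log2$. Since $e^t\ge1+t+t^2/8$ for $t\ge-\log4$,
$$0\ge\Phi(\phi)-\Phi(0)\ge\langle(r-1)\phi\rangle+\gamma\|\phi\|^2/48.$$
Therefore

$$\|b-1\|\le2\|\phi\|\le96\|r-1\|/\gamma.\tag{8}$$

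Eq. 7 now gives $|(Ab)_i-r_i|\le1/10$, so $(Ab)_i\in[0.8,1.2]$. Thus $\partial_i\Phi$ would be positive if $b_i=2$, and negative if $b_i=1/2$. Both contradict minimality, so the minimizer is interior and solves Eq. 3. Eqs. 6 and 8 give the moment bound. ■

## C. Proof of Proposition 2

Let $\mu$ solve Eq. 2 on the full graph with $\hat\eta$ in place of $\eta$. If $\hat\eta=0$, let $\mu$ be uniform on $L$. We bound $\mu-\pi$ in C.1. We then show that $\mathbb E\|\hat\pi-\mu\|_1\le\Delta$ conditionally on any labels. Eq. 5 follows by the triangle inequality.

### C.1. Label Error

Put $\nu_l=\rho_l/\|\rho_l\|_1$ and $w_l=a_l/\sum_{l'}a_{l'}\eta_{l'}$. Then $\pi=\sum_lw_l\eta_l\nu_l$ and $\sum_lw_l\eta_l=1$. Define
$$\sigma=\sum_lw_l(\hat\eta_l-\eta_l)\nu_l,\qquad \bar\sigma=\sum_x\sigma_x.$$
We have $\pi+\sigma=(1+\bar\sigma)\mu$, even if $\hat\eta=0$. Hence $\mu-\pi=\sigma-\bar\sigma\mu$, and
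$$\mathbb E\|\mu-\pi\|_1\le2\sum_lw_l\sqrt{\eta_l/m_l}\le2/\sqrt\kappa.$$

For $x\in\mathcal O$, we have $\nu_l(x)=\beta(\nu_lQ)_x\le Dp_x$. Thus $\sum_{\mathcal O}\nu_l(x)^2/p_x\le D$. Independence of the labels gives
$$\mathbb E\bar\sigma^2=1/m_*,\qquad \mathbb E\sum_{x\in\mathcal O}\sigma_x^2/p_x\le D/m_*.$$
By Cauchy–Schwarz, $\mathbb E\|\mu-\pi\|_{\mathcal O}\le2\sqrt{D/m_*}$.

From now on, fix the labels. If $\hat\eta=0$, then $\hat\pi=\mu$, so assume otherwise. The estimators are invariant under rescaling $W$ or $\hat\eta$. We may therefore take $\mathrm{vol}=1$ and $\mu_l=\hat\eta_lp_l$.

### C.2. The Plug-in Estimator

Let $M\subseteq\mathcal O$ be the unobserved set. Put $q_x=\sum_{z\in M}Q_{xz}$ and $\omega=(\mu Q)(M)=\sum_x\mu_xq_x$. Then $\mu(M)=\beta\omega$.

Define $\mu'_x=\mu_x(1-q_x)$ off $M$, and $\mu'=0$ on $M$. Then $\|\mu'-\mu\|_1\le2\omega$. The observed graph has degrees $p_x(1-q_x)$. Let $\hat Q$ be its transition matrix, with zero rows at isolated points. For $x\in\mathcal O\setminus M$,
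$$\beta(\mu'\hat Q)_x-\mu'_x=\mu_xq_x-\beta\sum_{z\in M}\mu_zQ_{zx}.$$
These residuals have total absolute value at most $2\omega$.

Let $v$ be the unnormalized plug-in solution that equals $\mu'$ on $L$. Then $\|v-\mu'\|_1\le\beta\|v-\mu'\|_1+2\omega$, so $\|v-\mu\|_1\le4\omega/\alpha$. Normalizing a nonnegative vector at most doubles its distance to a probability vector. The same bound holds for the default output when $v=0$. Hence

$$\|\hat\pi-\mu\|_1\le8\omega/\alpha.\tag{9}$$

Each point lies in $M$ with probability at most $(1-\lambda_1)^n$, so $\mathbb E\omega\le(1-\lambda_1)^n$. This proves (a).

### C.3. The Balanced Estimator

Put $\varepsilon=D/(\gamma\sqrt{\alpha n})$. The error never exceeds 2, so assume $\varepsilon\le1$. Then $n\ge D^2$, and $G^c$ contributes at most $C\varepsilon^2$ to the expected error. We work on $G$.

**Step 1: A weighted residual.** Let $g(x)=\mu_x/p_x$ on $\mathcal O$ and $g=0$ on $L$. Let $s(x)=\sum_l\mu_lk(l,x)$. Eq. 2 gives

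$$g=\beta(s+Qg)\ \text{ on }\mathcal O,\qquad 0\le g\le D,\qquad \sum_xp_xg(x)\le1.\tag{10}$$

We also write $g,s$ for the vectors of their values on $U$. In particular, $\mathbb E\langle g\rangle\le1$ and $\mathbb E\|g\|^2\le D$.

Let $\chi_i=1\{X_i\in\mathcal O\}$ and $f_i=u_iF(X_i)$. Eq. 4 becomes

$$F(x)/p_x=\beta\big(s+J(bf)\big)(x)\quad(x\in\mathcal O),\qquad f=\beta\chi(bs+Bf).\tag{11}$$

Let $\tau$ solve $\tau=\chi(1+\beta B\tau)$. It is the expected lifetime of the damped sample walk killed on $L$, and $0\le\tau\le1/\alpha$. By symmetry of $B$,

$$\langle\tau(v-\beta Bv)\rangle=\langle v\rangle\qquad\text{whenever }v=\chi v.\tag{12}$$

Define the residual $e=\beta\chi(bs+Bg)-g$, and put $\mathcal E=\langle\tau|e|\rangle$. We have $|f-g|\le\beta\chi B|f-g|+|e|$. Applying Eq. 12 to $|f-g|$ and to $f$ gives

$$\langle|f-g|\rangle\le\mathcal E,\qquad \beta\langle\tau bs\rangle=\langle f\rangle\le\langle g\rangle+\mathcal E.\tag{13}$$

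**Step 2: The residual controls the local variation.** We prove an energy estimate of Caccioppoli type for $\Gamma_i=\sum_jB_{ij}(g_j-g_i)^2$. Where $\chi=1$, we have $\beta Bg=g+e-\beta bs$. At those indices,
$$\beta\Gamma=\beta B(g^2)-2g(g+e-\beta bs)+\beta g^2\le-\big(g^2-\beta B(g^2)\big)+2D(|e|+\beta bs).$$
Multiply by $\tau$ and average. By Eq. 12, the first term contributes $-\langle g^2\rangle\le0$. Eq. 13 then yields

$$\beta\langle\tau\Gamma\rangle\le2D(\langle g\rangle+2\mathcal E).\tag{14}$$

**Step 3: The local variation controls the residual.** Put
$$d_i=(Qg-g)(X_i),\qquad \xi_i=\sum_jA_{ij}(g_j-g_i)-d_i,\qquad \psi_i=\sum_jB_{ij}(1-1/b_j)(g_j-g_i).$$
Since $B$ is stochastic, $Bg-g=\psi+b(\xi+d)$. Where $\chi=1$, Eq. 10 gives $\beta(s+d)=\alpha g$, and therefore

$$e=\beta\big[(b-1)s+(Bg-g)-d\big]=\alpha(b-1)g+\beta\psi+\beta b\xi.\tag{15}$$

We bound the three terms using $\tau\le1/\alpha$ and Cauchy–Schwarz. For the first,
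$$\alpha\langle\tau|b-1|g\rangle\le\|b-1\|\,\|g\|.$$
For the second, $\psi^2\le\Gamma\cdot B((1-1/b)^2)$ and $B$ preserves averages, so
$$\beta\langle\tau|\psi|\rangle\le2\alpha^{-1/2}\|b-1\|\,(\beta\langle\tau\Gamma\rangle)^{1/2}.$$

For the third, define
$$V_i=\sum_jk_{ij}^2(g_j-g_i)^2,\qquad \zeta_i=n|\xi_i|/\sqrt{V_i+D^4}.$$
These variables do not involve $b$, so they are also defined off $G$. Given $X_i$, the variables $Y_j=k_{ij}(g_j-g_i)$ with $j\ne i$ are i.i.d. They have mean $d_i$ and satisfy $|Y_j|\le D^2$. Moreover, $n\xi_i=\sum_{j\ne i}(Y_j-d_i)-d_i$ and $|d_i|\le D$. Lemma 1 gives $\mathbb E\|\zeta\|^2\le C$.

On $G$ we have $V_i\le4Dn\Gamma_i$, so
$$\beta\langle\tau b|\xi|\rangle\le\frac{2\|\zeta\|}{\sqrt\alpha}\Big(\frac{4D}n\,\beta\langle\tau\Gamma\rangle+\frac{D^4}{\alpha n^2}\Big)^{1/2}.$$

**Step 4: Combining the estimates.** Let $R=\|\zeta\|+\gamma\sqrt{n/D}\,\|b-1\|$. By Step 3 and Proposition 1, $\mathbb E[1_GR^2]\le C$. Substitute Eq. 14 into the three bounds, and use $D^4/(\alpha n)^2\le\varepsilon^2$. This gives
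$$\mathcal E\le C\varepsilon R\Big(\|g\|/\sqrt D+\sqrt{1+\langle g\rangle}+\sqrt{\mathcal E}\Big).$$
The last term can be absorbed, because $C\varepsilon R\sqrt{\mathcal E}\le\mathcal E/2+C^2\varepsilon^2R^2/2$. Taking expectations and applying Cauchy–Schwarz,

$$\mathbb E[1_G\mathcal E]\le C\varepsilon.\tag{16}$$

**Step 5: Extension to $\mathcal X$.** Define $v_l=\hat\eta_l\hat z_l=\mu_l(Jb)(l)$ on $L$, and $v=F$ on $\mathcal O$. For $l\in L$,
$$|(Jb)(l)-1|\le|(J\mathbf1)(l)-1|+\sqrt{D\,(J\mathbf1)(l)}\,\|b-1\|.$$
The variable $(J\mathbf1)(l)$ has mean 1 and variance at most $D/n$. Hence $\mathbb E[1_G|(Jb)(l)-1|]\le C\varepsilon$.

Next, $\sum_xp_x|(Jw)(x)|\le\langle|w|\rangle$ for every $w\in\mathbb R^n$. Eqs. 10, 11 and 13 therefore give
$$\|v-\mu\|_{\mathcal O}\le2\mathcal E+\|b-1\|\,\|g\|+\sum_xp_x|(Jg-Qg)(x)|.$$
The last term has second moment at most $\frac1n\sum_{x,z}p_xp_zk(x,z)^2g(z)^2\le D^2/n$. Also,
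$$S-1=\sum_l\mu_l\big((Jb)(l)-1\big)+\langle f-g\rangle+\big(\langle g\rangle-\mathbb E\langle g\rangle\big),$$
and $\operatorname{Var}\langle g\rangle\le D/n$. With Eq. 16, these bounds show that
$$\mathbb E\big[1_G(\|v-\mu\|_1+|S-1|)\big]\le C\varepsilon.$$

It remains to normalize. On $L$ we have $\hat\pi=v/S$ and $v(L)\le S$, so $v$ changes by at most $|S-1|$ in $\ell_1$. On $\mathcal O$, the vector $\hat\pi$ is a multiple of $v$, so the change is
$$|\hat\pi(\mathcal O)-v(\mathcal O)|\le\|v-\mu\|_1+|S-1|.$$
Thus $\|\hat\pi-\mu\|_1\le2(\|v-\mu\|_1+|S-1|)$, which holds trivially if $S=0$. This proves (b).

### C.4. The Switched Estimator

Again assume $\varepsilon\le1$, so that $t=\sqrt{\alpha n}\ge1$. Let $N_1$ count the points occurring exactly once in $U$, and draw a further point $X_{n+1}\sim p$. If $X_{n+1}\in M$ and $N_1\le t$, then $X_{n+1}$ is one of at most $t+1$ singletons in the enlarged sample. By exchangeability,
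$$\mathbb E\big[p(M)1\{N_1\le t\}\big]\le(t+1)/(n+1).$$
Since $\omega\le Dp(M)$, Eq. 9 bounds the contribution of the plug-in branch by $16D/\sqrt{\alpha n}$. The other branch is covered by C.3.

Finally, $N_1\le|\mathcal X|$, so the plug-in branch is always chosen when $n\ge|\mathcal X|^2/\alpha$. This proves (c). ■

## D. Proof of Proposition 3

### D.1. Reduction to Testing

We use graphs divided into blocks, with $W$ constant on each pair of blocks. Block sizes are fixed multiples of $N$, rounded down, and $N\to\infty$ with all other parameters fixed.

Suppose instances are indexed by $P$ signs, and $L$ and the block affinities do not depend on the signs. Each sign has its own two sets of equal size. These are either the unlabeled parts of two blocks or two labeled singletons. Assume the following for large $N$.

1. The sign determines which set has more $\pi$-mass, by a margin of at least $\theta-o(1)$.
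2. Flipping one sign changes the joint law of the labels and the block memberships of $U$ by Kullback–Leibler (KL) divergence at most $1/2$.

Then some instance has expected error at least $P\theta/4-o(1)$ on these sets.

Indeed, with probability $1-o(1)$, the sample $U$ has no repetitions and avoids $L$. All unobserved points of a block then get the same score. This score, like the scores on $L$, is a function of the labels, block memberships and seed. Guess each sign by comparing the scores of its two sets. By Pinsker's inequality, a flip has total variation at most $1/2$. Under uniform signs, each guess is therefore wrong with probability at least $1/4$.

Discard at most $n$ points from each set, so that the remainders avoid $U$ and have equal size. They lose $o(1)$ mass, since $\pi_x\le Dp_x=O(1/N)$ on $\mathcal O$. After a wrong guess, the heavier remainder receives no more estimated mass than the lighter one. This costs at least $\theta-o(1)$. Summing over the signs proves the claim.

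Below, $d$ is the largest even integer at most $D_0/4$, so $d\ge\max\{2,D_0/8\}$. We use the fact that exchanging two probabilities $a,a'$ in a distribution gives KL divergence $(a-a')\log(a/a')\le(a-a')^2/\min(a,a')$.

### D.2. The Data Term

**Graph.** Take a hub $\mathcal H$ and leaves $\mathcal C_1,\dots,\mathcal C_d$, each of size $N$. Add bridges $\mathcal B_i$ of size $t_iN$. Pair the indices. Each pair receives the two values $t_\pm=\alpha(1\pm\delta)/d$ in an order given by its sign, where $0<\delta\le1/2$. Thus $\sum_it_i=\alpha$.

Let $\mathbf e_0,\dots,\mathbf e_d$ be orthonormal. Give the points of $\mathcal H$, $\mathcal C_i$ and $\mathcal B_i$ the features $\mathbf e_0$, $\mathbf e_i$ and $(\mathbf e_0+\mathbf e_i)/2$, respectively. Let $W$ be their inner product, so that $\gamma=1$. The degrees divided by $N$ tend to
$$z_{\mathcal H}=1+\alpha/2,\qquad z_{\mathcal C_i}=1+t_i/2,\qquad z_{\mathcal B_i}=1+(\alpha+t_i)/4.$$
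Also $\mathrm{vol}/N^2\to V=z_{\mathcal H}^2+\sum_iz_{\mathcal C_i}^2\in[d,3d]$, which does not depend on the signs. Hence $D\le D_0$ for large $N$.

Label one hub point $l$ a total of $\lceil m\rceil$ times, with $\eta_l=1$. Then $\kappa\ge m$ and $m_*=\infty$.

**Margin.** By Eq. 2, the vector $\pi-\beta\pi Q$ is supported on $l$ and has mass $\alpha$. For the limiting block masses, define
$$y_0=\frac{\pi(\mathcal H)}{z_{\mathcal H}}+\sum_i\frac{\pi(\mathcal B_i)}{2z_{\mathcal B_i}},\qquad y_i=\frac{\pi(\mathcal C_i)}{z_{\mathcal C_i}}+\frac{\pi(\mathcal B_i)}{2z_{\mathcal B_i}}.$$
Summing the constraints over blocks gives
$$\pi(\mathcal H)=\alpha+\beta y_0,\qquad \pi(\mathcal C_i)=\beta y_i,\qquad \pi(\mathcal B_i)=\beta t_i(y_0+y_i)/2.$$
The first equation implies $z_{\mathcal H}y_0\ge\alpha+\beta y_0$, so $y_0\ge2/3$. The other two give
$$y_i=\frac{y_0}{\Psi(t_i)-1},\qquad \Psi(t)=\frac1\beta\Big(1+\frac{2\alpha}t\Big)\Big(1+\frac{2+\alpha}{2+t}\Big).$$
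Here $1<\Psi(t_\pm)\le21d$. Every factor of $\Psi$ is at least 1 and nonincreasing in $t$, so
$$\Psi(t_-)-\Psi(t_+)\ge2\alpha/t_--2\alpha/t_+\ge4d\delta.$$
The masses of paired leaves thus differ by at least $\theta=c\delta/d$.

**Information.** A flip exchanges two bridge probabilities $t_iz_{\mathcal B_i}/V$. They are at least $c\alpha/d^2$ and differ by at most $C\alpha\delta/d^2$. It also exchanges two leaf probabilities $z_{\mathcal C_i}/V$. They are at least $1/(3d)$ and differ by at most $\alpha\delta/d^2$. The total KL divergence is at most $Cn\alpha\delta^2/d^2$.

Choose $\delta=c\min\{1,d/\sqrt{\alpha n}\}$. By D.1 with $P=d/2$, some instance has
$$\mathbb E\|\hat\pi-\pi\|_{\mathcal O}\ge c\min\{1,D_0/\sqrt{\alpha n}\}.$$

### D.3. The Label Terms

A sum of two terms is at most twice the larger. By D.2, it remains to obtain the label terms of (a) and (b) separately.

For (a), let $\mathcal X=L$ consist of two points, with $W\equiv1$ and $\lceil4m\rceil$ labels each. Let $\eta$ be $(\frac12+\delta,\frac12-\delta)$ or its reverse, with $\delta=c/\sqrt m\le1/4$. Then $\pi=\eta$, $D=\gamma=1$ and $\kappa\ge m$. The law of $U$ is the same in both cases, and the labels have KL divergence at most $Cm\delta^2\le1/2$. In one of the two cases, the estimate orders the points wrongly or ties them with probability at least $1/4$. Its expected error there is at least $\delta/2$.

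For (b), take $d$ blocks of size $N$, with $W=1$ within blocks and $W=0$ across them. Then $D=d$ and $\gamma=1$. In each block, label $q=\lceil m/d\rceil$ points once. Pair the blocks, and give each pair the label probabilities $\frac12\pm\delta$ in an order given by its sign, where $\delta\le1/4$.

All $a_l$ are equal, so $m_*\ge dq\ge m$. The unlabeled part of a block with label probability $\eta$ has mass $\beta(1-q/N)\,2\eta/d$. We may therefore take $\theta=4\beta\delta/d$. A flip has KL divergence at most $Cq\delta^2$. With $\delta=c/\sqrt q$, D.1 gives error at least $c\min\{1,\sqrt{D_0/m}\}$ on $\mathcal O$.

### D.4. The Gap

Take two blocks of sizes $tN$ and $N$, in an order given by one sign, where $t=1+\delta\le2$. Set $W=1$ across the blocks and $W=\gamma_0$ within them. Label one point in each block, with $\eta=1$.

The degrees divided by $N$ tend to $\gamma_0t+1$ in the larger block and $t+\gamma_0$ in the smaller. Also $\mathrm{vol}/N^2\to V=\gamma_0t^2+2t+\gamma_0\in[2,7]$, so $D\le8$. Apart from 0 and 1, the only possible eigenvalue of $Q$ is
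$$\frac{\gamma_0t}{\gamma_0t+1}+\frac{\gamma_0}{t+\gamma_0}-1\ge\gamma_0-1.$$
This inequality holds for every $t\in[1,2]$, so $\gamma\ge\gamma_0$ also after rounding.

The two normalized degrees differ by $(1-\gamma_0)\delta\ge\delta/2$, and Eq. 2 gives $\pi(L)\ge\alpha$. Hence the masses of the labeled points differ by at least $\theta=c\alpha\delta$.

The block probabilities are at least $1/7$ and differ by $\gamma_0(t^2-1)/V$. A flip therefore has KL divergence at most $Cn\gamma_0^2\delta^2$. Choosing $\delta=c\min\{1,1/(\gamma_0\sqrt n)\}$ and applying D.1 proves (c). ■
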